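# BOHR SETS AND THE STEP SIZES OF THE TAKAHASHI–TAKAHASHI–TOYODA ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Takahashi, Takahashi and Toyoda for a common solution of a monotone inclusion and a nonexpansive fixed point problem in Hilbert space. We keep the usual upper bounds on the step sizes $r_n$ and the relaxation parameters $\beta_n$, and determine what can replace their positive lower bounds. Call a sequence persistent if its sums over windows of some fixed length eventually stay away from zero. Strong convergence to the solution nearest the anchor holds for all problems and all anchoring sequences with $\alpha_n\to0$, $\sum\alpha_n=\infty$, if and only if $(r_n)$ and $(\beta_n)$ are persistent. It holds for all nonincreasing such $(\alpha_n)$ if and only if $(r_n)$ is persistent and $(\beta_n+r_n1_\Gamma(n))$ is persistent for every Bohr set $\Gamma$. By contrast, when $\beta_n\equiv0$ and one nonincreasing anchoring sequence of this kind is prescribed, the step sequences that work for all problems do not form a Borel set.

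*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 47H25, 43A60, 03E15.

*Key words and phrases.* Monotone inclusion, nonexpansive mapping, Halpern iteration, Bohr set, nonlinear ergodic theorem.

## 1. Introduction

Variational inequalities and many convex programs can be written as inclusions governed by a sum of two monotone mappings, and further constraints are often given as a fixed point set. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\kappa$-inverse strongly monotone, $B:H\rightrightarrows H$ maximal monotone with $\mathcal D(B)\subseteq C$, and $S:C\to C$ nonexpansive. One looks for a point of
$$\Omega=\mathrm{Fix}(S)\cap(A+B)^{-1}(0),$$
which is assumed nonempty. Put $T_r=(I+rB)^{-1}(I-rA)$ for $r>0$. Takahashi, Takahashi and Toyoda [12] introduced the iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)T_{r_n}x_n],\tag{1.1}$$
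where $u,x_0\in C$ and $\alpha_n,\beta_n\in[0,1]$. They proved strong convergence under the conditions

(i) $r_{n+1}-r_n\to0$;

(ii) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$;

(iii) $0<a\le r_n\le b<2\kappa$, $0<c\le\beta_n\le d<1$.

Wang [13] showed that (i) is superfluous. Related theorems for variable steps, such as those of Aoyama and Toyoda [2] and of Boţ and Meier [5], also keep the steps away from zero. Thresholds for steps that tend to zero in related viscosity schemes are studied in [16]. When $A=B=0$, (1.1) is a form of Halpern's iteration [6]. For that iteration (ii) suffices in the presence of relaxation [10], but not in its absence [11]. Without relaxation it is enough that $(\alpha_n)$ be *regular*, by which we mean that (ii) holds and
$$\text{either}\quad\sum_n|\alpha_{n+1}-\alpha_n|<\infty\quad\text{or}\quad\alpha_{n+1}/\alpha_n\to1$$
(Wittmann [14], Xu [15]). Nonincreasing sequences satisfying (ii) are regular.

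Our purpose is to find out how much of the two lower bounds in (iii) is needed. Throughout the paper $\kappa$, $b>0$ and $d$ are fixed, and we assume only
$$0\le r_n\le b<2\kappa,\qquad 0\le\beta_n\le d<1.\tag{1.2}$$
We set $T_0=I$, so $r_n=0$ means that the forward-backward step is omitted. The parameters $(\alpha_n,\beta_n,r_n)$ are called *convergent* if $x_n$ converges strongly to the projection $P_\Omega u$ for every choice of $H,C,A,B,S,u,x_0$ as above.

A nonnegative sequence $(c_n)$ is called *persistent* if
$$\liminf_{m\to\infty}\sum_{n=m}^{m+L-1}c_n>0\quad\text{for some }L\ge1.$$
The term is borrowed from adaptive control. With $\mathbb T$ the unit circle, a *Bohr set* is a set
$$\Gamma=\{n\in\mathbb Z:\ |z_i^{\,n-n_0}-1|<\delta,\ i=1,\dots,p\},\qquad z_i\in\mathbb T,\ n_0\in\mathbb Z,\ \delta>0.\tag{1.3}$$
Residue classes are the simplest examples. Under (1.2) we prove three results.

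- The parameters are convergent for every regular $(\alpha_n)$ if and only if $(r_n)$ is persistent and $(\beta_n+r_n1_\Gamma(n))$ is persistent for every Bohr set $\Gamma$ (Theorem 4.2).
- They are convergent for every $(\alpha_n)$ satisfying (ii) if and only if $(r_n)$ and $(\beta_n)$ are persistent (Theorem 4.3). This is the exact form of Wang's theorem.
- For $\beta_n\equiv0$ and any one regular $(\alpha_n)$, the convergent step sequences do not form a Borel set (Theorem 5.1). So in this case no exact criterion can be built from countably many limits, series and inequalities.

The first result shows that an arithmetic property of the step sizes governs the unrelaxed iteration. For example, take $\beta_n\equiv0$ and $\alpha_n=1/(n+1)$. Omitting every $N$th forward-backward step destroys convergence for some problem, however large $N$ is. Yet one may omit half of the steps following the Thue–Morse sequence (Remark 4.5). Almost surely one may even omit, at random, all but about $n^{1/2+\varepsilon}$ of the first $n$ steps (Corollary 5.2).

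## 2. Preliminaries and notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and put $Z=(A+B)^{-1}(0)$ and $\lambda_n=1-\beta_n$. Intervals of indices consist of integers. A *weight* on a finite interval $E$ is a probability vector $m=(m_n)_{n\in E}$, and
$$\widehat m(z)=\sum_{n\in E}m_nz^n\qquad(z\in\mathbb T).$$

We use two classical theorems (see [7, Chapter I]). By Herglotz's theorem, a positive definite sequence on $\mathbb Z$ has the form $\int z^k\,d\nu$ for a finite positive measure $\nu$ on $\mathbb T$. By Wiener's theorem, $N^{-1}\sum_{k=0}^{N-1}|\int z^k\,d\nu|^2\to0$ for every complex measure $\nu$ on $\mathbb T$ without atoms.

The first three lemmas are known.

**Lemma 2.1.** *Let $0\le r\le b$ and $\sigma=(2\kappa-b)/(2\kappa+b)$. Then $T_r:C\to C$ is nonexpansive, $\mathrm{Fix}(T_b)=Z$, and for $x\in C$, $z\in Z$,*
$$\|T_rx-z\|^2\le\|x-z\|^2-\sigma\|x-T_rx\|^2,\tag{2.1}$$
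$$\frac rb\|x-T_bx\|\le\|x-T_rx\|\le\|x-T_bx\|.\tag{2.2}$$

*Proof.* We may assume $r>0$. For everything except (2.2), see [13, Lemma 2.3] and its proof. Let $e=x-T_rx$ and $f=x-T_bx$. Monotonicity of $B$ gives $\langle f-e,e/r-f/b\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|e\|-\|f\|)(\|e\|/r-\|f\|/b)\le0$, which is (2.2). □

**Lemma 2.2** (Demiclosedness for means). *Let $T:C\to C$ be nonexpansive, let $m^j$ be weights, and let $v^j_n$ lie in a bounded subset of $C$. If $\sum_nm^j_n\|v^j_n-Tv^j_n\|\to0$ and $\sum_nm^j_nv^j_n\rightharpoonup v$, then $Tv=v$.*

*Proof.* We have $v\in C$. For $x$ in the bounded set and a suitable constant $K$,
$$\|v-Tv\|^2+2\langle x-v,v-Tv\rangle=\|x-Tv\|^2-\|x-v\|^2\le K\|x-Tx\|.$$
Average over $x=v_n^j$ and let $j\to\infty$. □

**Lemma 2.3** (Xu [15]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n+c_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup b_n\le0$ and $\sum|c_n|<\infty$. Then $a_n\to0$.*

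**Lemma 2.4.** *For each Bohr set $\Gamma$ there is a function*
$$\varphi(n)=1+\mathrm{Re}\sum_{i=1}^kc_i\zeta_i^n,\qquad c_i\in\mathbb C,\ \zeta_i\in\mathbb T\setminus\{1\},\tag{2.3}$$
*with $\varphi\le0$ outside $\Gamma$. In particular, $\Gamma$ has bounded gaps.*

*Proof.* We may take $\delta\le1$ in (1.3). Let $Q(n)=\prod_{i=1}^p\frac14|1+z_i^{\,n-n_0}|^2$. Outside $\Gamma$ we have $Q\le\rho:=1-\delta^2/4$. The binomial expansion writes $Q^N$ as a combination of functions $\zeta^{n-n_0}$ with nonnegative coefficients. The coefficient of $\zeta=1$ is at least $\big(4^{-N}\binom{2N}N\big)^p\ge(2N+1)^{-p}$, which exceeds $\rho^N$ for large $N$. A positive multiple of $Q^N-\rho^N$ then has the form (2.3).

The means of $\varphi$ over intervals tend to $1$ uniformly as the length grows, so every sufficiently long interval meets $\Gamma$. □

The next lemma is our main tool. For unitary operators, its Fourier hypothesis is the one in the mean ergodic theorem of Blum and Eisenberg [4]. The weights need not be almost invariant under shifts, as they are in Baillon's theorem [3].

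**Lemma 2.5.** *Suppose $0\in\mathrm{Fix}(S)$. Let $(v_j)$ be bounded in $C$, let $H_0$ be a closed subspace containing all $S^nv_j$, and let $m^j$ be a weight on $[0,\ell_j)$. Assume that*

(a) *$\widehat{m^j}(z)\to0$ for every $z\in\mathbb T\setminus\{1\}$;*

(b) *$\|v_j-q\|-\|S^{\ell_j}v_j-q\|\to0$ for every $q\in\mathrm{Fix}(S)\cap H_0$.*

*If $\sum_nm^j_nS^nv_j\rightharpoonup w$, then $Sw=w$.*

*Proof.* Let $\|v_j\|\le M$. Each $m_n^j$ is at most the mean of $|\widehat{m^j}|$ over $\mathbb T$. So (a) and dominated convergence give
$$\max_nm^j_n\to0.\tag{2.4}$$
After passing to a subsequence, we have for all $k\ge0$
$$\sum_nm^j_nS^{n+k}v_j\rightharpoonup w_k\in C\cap H_0,\qquad\sum_nm^j_n\langle S^nv_j,S^{n+k}v_j\rangle\to K(k),$$
where $w_0=w$.

The sequences $n\mapsto\|S^nv_j\|^2$ and $n\mapsto\|S^nv_j-S^{n+k}v_j\|^2$ are nonincreasing. Hence $n\mapsto\langle S^nv_j,S^{n+k}v_j\rangle$ has total variation at most $3M^2$. By (2.4),
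$$\sum_nm^j_n\langle S^{n+k}v_j,S^{n+l}v_j\rangle\to K(|k-l|)\qquad(k,l\ge0).$$
Thus $K(|\cdot|)$ is positive definite. Let $\nu$ be its Herglotz measure. Convexity and weak lower semicontinuity of the squared norm give, for finitely many real numbers $c_k$,
$$\Big\|\sum_kc_kw_k\Big\|^2\le\int\Big|\sum_kc_kz^k\Big|^2d\nu.\tag{2.5}$$
The polynomials $N^{-1}\sum_{k<N}z^k$ and $\sum_nm_n^jz^{\ell_j-n}$ both tend to $1_{\{1\}}$ in $L^2(\nu)$. By (2.5) there is $\bar w\in C\cap H_0$ such that, in norm,
$$\frac1N\sum_{k<N}w_k\to\bar w,\qquad\sum_nm^j_nw_{\ell_j-n}\to\bar w.\tag{2.6}$$

Put $\Delta(x)=\|x\|^2-\|Sx\|^2\ge0$. Nonexpansiveness of $S$ reads
$$2\langle x,x'\rangle\le2\langle Sx,Sx'\rangle+\Delta(x)+\Delta(x').$$
Average this over $x'=S^{n+k}v_j$ with the weight $m^j$. The mean of $\Delta(x')$ is at most $M^2\max_nm_n^j$. In the limit,
$$2\langle x,w_k\rangle\le2\langle Sx,w_{k+1}\rangle+\Delta(x)\qquad(x\in C,\ k\ge0).\tag{2.7}$$
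Cesàro averaging in $k$ gives $\|Sx-\bar w\|\le\|x-\bar w\|$. Taking $x=\bar w$, we find $S\bar w=\bar w$.

It remains to show that $w=\bar w$. We may assume $\langle S^{\ell_j}v_j,\bar w\rangle\to t$. By (b) with $q=0$ and $q=\bar w$, the oscillation of $\langle S^nv_j,\bar w\rangle$ on $0\le n\le\ell_j$ tends to zero. With (2.4) this gives $\langle w_k,\bar w\rangle=t$ for all $k$, and so $\|\bar w\|^2=t$. Iterating (2.7), we obtain
$$\langle S^nv_j,w_0\rangle\le\langle S^{\ell_j}v_j,w_{\ell_j-n}\rangle+\tfrac12\big(\|v_j\|^2-\|S^{\ell_j}v_j\|^2\big)\qquad(0\le n<\ell_j).$$
Average with $m^j$ and use (b) and (2.6). This yields $\|w\|^2\le t$. Therefore $\|w-\bar w\|^2\le t-2t+t=0$. □

## 3. Strong convergence

Assume (ii). When proving convergence we translate the data so that $P_\Omega u=0$. Then
$$\langle u,q\rangle\le0\qquad(q\in\Omega).\tag{3.1}$$
Set
$$y_n=\alpha_nu+(1-\alpha_n)T_{r_n}x_n,\qquad e_n=x_n-T_{r_n}x_n,\qquad s_n=\|x_n\|^2.$$
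By induction, $\|x_n\|$ and $\|y_n\|$ are at most $M=\max\{\|u\|,\|x_0\|\}$. Hence $\|y_n-x_n\|\le\|e_n\|+2M\alpha_n$. By (2.1),
$$\|y_n\|^2\le(1-\alpha_n)(s_n-\sigma\|e_n\|^2)+2\alpha_n\langle u,y_n\rangle.$$
Also $s_{n+1}\le\beta_ns_n+\lambda_n\|y_n\|^2-\beta_n\lambda_n\|Sy_n-x_n\|^2$. Let $\gamma=(1-d)\sigma/2$. As in [13], once $\alpha_n\le1/2$ these combine to give
$$s_{n+1}\le s_n+\lambda_n\alpha_n(2\langle u,y_n\rangle-s_n)-D_n,\qquad D_n:=\gamma\big(\|e_n\|^2+\beta_n\|Sy_n-x_n\|^2\big).\tag{3.2}$$

Consider consecutive nonempty intervals $G_j=[n_j,n_{j+1})$, $j\ge0$. Let $\alpha_n'=\alpha_{n_j}$ on $G_j$, and $\alpha'_n=\alpha_n$ for $n<n_0$. We call $(G_j)$ an *adapted partition* if $\alpha_{n_j}|G_j|^2\to0$ and either $\sum|\alpha_n-\alpha_n'|<\infty$ or $\alpha_n'/\alpha_n\to1$.

**Lemma 3.1.** *Let $(\alpha_n)$ be regular, and let $(g_t)_{t\ge1}$ and $(N_t)_{t\ge1}$ be positive integers. There are $t_j\to\infty$ and an adapted partition with $|G_j|=g_{t_j}$ and $n_j\ge N_{t_j}$.*

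*Proof.* Enlarge the $N_t$ so that they increase strictly and $\alpha_ng_t^2\le1/t$ for $n\ge N_t$. According to the type of regularity, require also either
$$g_t\sum_{n\ge N_t}|\alpha_{n+1}-\alpha_n|\le2^{-t},$$
or $|\alpha_n/\alpha_{n+k}-1|\le1/t$ for $n\ge N_t$ and $0\le k\le g_t$. Put $n_0=N_1$, $t_j=\max\{t:N_t\le n_j\}$ and $n_{j+1}=n_j+g_{t_j}$. Then $\sum|\alpha_n-\alpha'_n|\le\sum_t2^{-t}$ in the first case, and $\alpha'_n/\alpha_n\to1$ in the second. □

**Theorem 3.2.** *Assume* (1.2) *and* (ii). *Let $(G_j)$ be an adapted partition and put $h_j=\alpha_{n_j}|G_j|$. Suppose $G_j$ is cut into $k_j$ intervals of equal length $\ell_j$, called blocks, where $k_j\to\infty$ and $\ell_j\to\infty$. Suppose that all but finitely many blocks $E$ carry a weight $m^E$ supported on $\{n:r_n>0\}$, and that, as $E\subseteq G_j$ moves to infinity,*
$$h_j\sum_{n\in E,\ r_n>0}(m^E_n/r_n)^2\to0,\tag{3.3}$$
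$$\exp\Big(-\sum_{n\in E}\beta_n\Big)\,\widehat{m^E}(z)\to0\quad\text{for every }z\in\mathbb T\setminus\{1\}.\tag{3.4}$$
*Then the parameters are convergent.*

*Proof.* Let $(x_n')$ be generated from $x_0$ with $(\alpha_n')$. Then
$$\|x_{n+1}-x'_{n+1}\|\le(1-\lambda_n\alpha_n)\|x_n-x_n'\|+2M|\alpha_n-\alpha_n'|,$$
so $x_n-x_n'\to0$ by Lemma 2.3. We may therefore assume that $\alpha_n$ is constant on each $G_j$. Suppose that $s_n\not\to0$.

STEP 1. *Choice of intervals.* We use a variant of Maingé's argument [9]. By (3.2), $s_{n+1}\le s_n+2M^2\alpha_n$ for large $n$. Since $h_j\to0$, there is $\delta>0$ with $\limsup_js_{n_j}>3\delta$. Put $\tau_j=\sum_{n\in G_j}\lambda_n\alpha_n$. For infinitely many $j$,
$$s_{n_{j+1}}\ge3\delta\quad\text{and}\quad s_{n_{j+1}}>s_{n_j}-\delta\tau_j.\tag{3.5}$$
Otherwise, for large $j$, the inequality $s_{n_{j+1}}\ge3\delta$ would imply $s_{n_j}\ge s_{n_{j+1}}+\delta\tau_j$. By backward induction the latter would hold for all large $j$, contrary to $\sum\tau_j=\infty$.

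From now on $j$ is large and satisfies (3.5). Then $s_n\ge2\delta$ on $G_j$, and summing (3.2) gives
$$\delta\tau_j+\gamma\sum_{n\in G_j}\|e_n\|^2<2\alpha_{n_j}\sum_{n\in G_j}\lambda_n\langle u,y_n\rangle\le2M^2h_j.\tag{3.6}$$
In particular $\alpha_{n_j}>0$. Since $h_j|G_j|\to0$, the Cauchy–Schwarz inequality gives $\sum_{G_j}\|e_n\|\to0$, and so $\sum_{G_j}\|y_n-x_n\|\to0$.

Suppressing the dependence on $j$, define
$$\xi_{n_j}=x_{n_j},\qquad\xi_{n+1}=\beta_n\xi_n+\lambda_nS\xi_n\quad(n\in G_j).$$
Then $\|\xi_n\|\le M$ and $\|x_{n+1}-\xi_{n+1}\|\le\|x_n-\xi_n\|+\|y_n-x_n\|$. Consequently
$$\max_{n\in G_j}\big(\|x_n-\xi_n\|+\|y_n-\xi_n\|\big)\to0.\tag{3.7}$$
For $E\subseteq G_j$ write $\bar\xi_E=\sum_E\lambda_n\xi_n/\sum_E\lambda_n$. By (3.6) and (3.7), $\langle u,\bar\xi_{G_j}\rangle\ge\delta/3$ for large $j$.

STEP 2. *Choice of blocks.* Let $H_0$ be the closed span of all the points $\xi_n$ and their iterates under $S$. This space is separable. Choose $(q_i)_{i\ge1}$ dense in $\mathrm{Fix}(S)\cap H_0$, and put
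$$V(x)=\|x-Sx\|+\sum_i2^{-i}(\|x-q_i\|-\|q_i\|).$$
Then $-M\le V(\xi_n)\le3M$. Each term of $V$ is nonincreasing along $(\xi_n)$. For the first term this follows from
$$\|\xi_{n+1}-S\xi_{n+1}\|\le\|\xi_{n+1}-S\xi_n\|+\|\xi_n-\xi_{n+1}\|=\|\xi_n-S\xi_n\|.$$

The point $\bar\xi_{G_j}$ is a convex combination of the block means, with coefficients at most $1/((1-d)k_j)$. Hence the number of blocks $E\subseteq G_j$ with $\langle u,\bar\xi_E\rangle\ge\delta/4$ tends to infinity. Among them choose $E_j$ so that the decrease of $V$ over the steps in $E_j$ tends to zero. On $E_j$, with its right endpoint added, the oscillations of
$$\|\xi_n-S\xi_n\|,\qquad\|\xi_n-q\|,\qquad\langle\xi_n,q\rangle\tag{3.8}$$
then tend to zero for each $q\in\mathrm{Fix}(S)\cap H_0$. For the last quantity we use that $0$ belongs to this set.

Write $m^j=m^{E_j}$. Along a subsequence,
$$\bar\xi_{E_j}\rightharpoonup y,\qquad\sum_nm_n^j\xi_n\rightharpoonup y',$$
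where $y,y'\in C\cap H_0$ and $\langle u,y\rangle\ge\delta/4$.

STEP 3. *Identification of the limits.* By (2.2), (3.3) and (3.6),
$$\sum_nm^j_n\|x_n-T_bx_n\|\le b\Big(\sum_{r_n>0}(m_n^j/r_n)^2\Big)^{1/2}\Big(\sum_{n\in G_j}\|e_n\|^2\Big)^{1/2}\to0.$$
So $y'\in Z$, by (3.7) and Lemma 2.2.

For $y$ we use Baillon's argument. From $\|\xi_{n+1}-Sy\|^2\le\beta_n\|\xi_n-Sy\|^2+\lambda_n\|\xi_n-y\|^2$ we get
$$\lambda_n\big(\|y-Sy\|^2+2\langle\xi_n-y,y-Sy\rangle\big)\le\|\xi_n-Sy\|^2-\|\xi_{n+1}-Sy\|^2.$$
Sum over $E_j$ and divide by $\sum_{E_j}\lambda_n\to\infty$. This gives $Sy=y$.

To prove $Sy'=y'$, we pass to a further subsequence. By (3.8) only two cases can occur.

CASE 1. $\max_{E_j}\|\xi_n-S\xi_n\|\to0$. Then Lemma 2.2 gives $Sy'=y'$.

CASE 2. $\min_{E_j}\|\xi_n-S\xi_n\|$ stays away from zero. We have
$$(1-d)\beta_n\|\xi_n-S\xi_n\|^2\le\|\xi_n\|^2-\|\xi_{n+1}\|^2,$$
so (3.8) with $q=0$ gives $\sum_{E_j}\beta_n\to0$. By (3.4), $\widehat{m^j}(z)\to0$ for $z\ne1$. With $i_j=\min E_j$ and $v_j=\xi_{i_j}$, we also have
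$$\max_{0\le k\le\ell_j}\|\xi_{i_j+k}-S^kv_j\|\le2M\sum_{n\in E_j}\beta_n\to0.$$
In view of (3.8), Lemma 2.5 applies to the translated weights. It gives $Sy'=y'$.

Finally, (3.8) implies $\langle y-y',q\rangle=0$ for $q\in\mathrm{Fix}(S)\cap H_0$. Taking $q=y$ and $q=y'$, we obtain $y=y'\in\Omega$. Now $\langle u,y\rangle\ge\delta/4$ contradicts (3.1). □

We turn to obstructions. Call a problem *elementary* if $C=H$ is finite dimensional, $S$ is a linear isometry, $B=0$, and $A=(I-P_K)/\kappa$ for a closed half-space $K$. This $A$ is $\kappa$-inverse strongly monotone, because $I-P_K$ is firmly nonexpansive.

**Proposition 3.3.** *Assume* (1.2) *and* (ii). *Let $E_j$ be finite intervals with $\min E_j\to\infty$ and $\inf_j\sum_{E_j}\alpha_n>0$. Suppose that either*

(a) *$\sum_{E_j}r_n$ is bounded, or*

(b) *$\sum_{E_j}(\beta_n+r_n1_\Gamma(n))$ is bounded for some Bohr set $\Gamma$.*

*Then $x_n\not\to P_\Omega u$ for some elementary problem.*

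*Proof.* In case (b) take $\varphi$ from Lemma 2.4. In case (a) take $k=0$ and $\varphi\equiv1$. On the real Hilbert space $H=\mathbb R\times\mathbb C^k$ put
$$S=\mathrm{diag}(1,\zeta_1,\dots,\zeta_k),\quad v=(1,c_1,\dots,c_k),\quad w=(1,\dots,1),\quad u=(1,0,\dots,0),$$
and $K=\{x:\langle x,w\rangle\le0\}$. Then $\langle S^nv,w\rangle=\varphi(n)$, $\Omega=\{tu:t\le0\}$ and $P_\Omega u=0$.

Suppose $x_n\to0$. Then $y_n\to0$ and $f_n:=\langle x_n,S^nv\rangle\to0$. Writing $t_+=\max\{t,0\}$, we have
$$\langle y_n,S^nv\rangle=f_n+\alpha_n(1-f_n)-(1-\alpha_n)r_n\frac{\langle x_n,w\rangle_+}{\kappa\|w\|^2}\varphi(n).$$
In case (a), $f_{n+1}=\beta_nf_n+\lambda_n\langle y_n,v\rangle$. For large $n$ this gives
$$f_{n+1}-f_n\ge(1-d)\alpha_n/2-o(1)\,r_n.$$
In case (b), $f_{n+1}=\langle y_n,S^nv\rangle+\beta_n\langle x_n-Sy_n,S^{n+1}v\rangle$. Since $\varphi\le0$ outside $\Gamma$,
$$f_{n+1}-f_n\ge\alpha_n/2-o(1)\,(\beta_n+r_n1_\Gamma(n)).$$
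In both cases, summation over $E_j$ contradicts $f_n\to0$. □

## 4. Necessary and sufficient conditions

We first obtain the weights required by Theorem 3.2 from persistence on Bohr sets.

**Lemma 4.1.** *Suppose $(\beta_n+r_n1_\Gamma(n))$ is persistent for every Bohr set $\Gamma$, and let $\varepsilon>0$. For all sufficiently large $L$, each interval $E=[i,i+L)$ with $i\ge L$ has at least one of the following properties:*

(a) *$\sum_E\beta_n\ge1/L$;*

(b) *$E$ carries a weight $m$, supported on $\{n:r_n\ge1/L\}$, with $\max_{z\in\mathbb T}|(1-z)\widehat m(z)|\le\varepsilon$.*

*Proof.* If the assertion holds for one $L$, it holds for all larger ones. Suppose, then, that for every $L$ some interval $[i_L,i_L+L)$ with $i_L\ge L$ has neither property.

Let $F_L=\{k\in[0,L):r_{i_L+k}\ge1/L\}$. The convex hull of the functions $(1-z)z^k$, $k\in F_L$, misses the closed $\varepsilon$-ball of $C(\mathbb T)$. By the Hahn–Banach and Riesz theorems there is a complex measure $\nu_L$ of norm at most $1$ with
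$$\mathrm{Re}\int(1-z)z^k\,d\nu_L\ge\varepsilon\qquad(k\in F_L).$$
If $F_L$ is empty, take $\nu_L=0$. Along a subsequence, $\nu_L\to\nu$ in the weak* topology and $r_{i_L+k}\to r_k^*$ for all $k\ge0$. Also $\beta_{i_L+k}\to0$. Therefore
$$\mathrm{Re}\int(1-z)z^k\,d\nu\ge\varepsilon\quad\text{whenever }r_k^*>0.\tag{4.1}$$

The measure $(1-z)\nu$ has no atom at $1$. Split it into three parts: a finite sum of atoms at points $z_1,\dots,z_p\ne1$, a measure of norm at most $\varepsilon/4$, and a measure without atoms. Let $\psi(k)$ be the contribution of the first part to the left side of (4.1). By Wiener's theorem, the contribution of the third part has modulus at most $\varepsilon/4$ outside a set of density zero. So there are arbitrarily long intervals $J$ of nonnegative integers such that
$$k\in J,\ r_k^*>0\quad\Longrightarrow\quad\psi(k)\ge\varepsilon/2.\tag{4.2}$$

As $\psi$ has mean zero, $\psi(k_0)<\varepsilon/4$ for some $k_0$. Choose $\delta>0$ so that $\psi(k)<\varepsilon/2$ whenever $|z_l^{k-k_0}-1|<2\delta$ for all $l$. Pass to a further subsequence, with first index $L_0$, along which $|z_l^{i_L}-z_l^{i_{L_0}}|<\delta$ for all $l$. Put
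$$\Gamma=\{n:|z_l^{\,n-i_{L_0}-k_0}-1|<\delta,\ l=1,\dots,p\},$$
with $\Gamma=\mathbb Z$ if $p=0$. If $k\in J$ and $i_L+k\in\Gamma$, then $\psi(k)<\varepsilon/2$, and so $r_k^*=0$ by (4.2). Hence
$$\sum_{n\in i_L+J}(\beta_n+r_n1_\Gamma(n))\to0$$
along the subsequence. Since $J$ can be arbitrarily long, this contradicts persistence. □

**Theorem 4.2.** *Let $(\beta_n)$ and $(r_n)$ satisfy* (1.2). *The following are equivalent.*

(a) *The parameters are convergent for every regular $(\alpha_n)$.*

(b) *For every nonincreasing $(\alpha_n)$ satisfying* (ii) *and every elementary problem, $x_n\to P_\Omega u$.*

(c) *The sequence $(r_n)$ is persistent, and $(\beta_n+r_n1_\Gamma(n))$ is persistent for every Bohr set $\Gamma$.*

*Proof.* Clearly (a) implies (b).

Suppose one of the sequences in (c) is not persistent. Then there are intervals $E_1,E_2,\dots$, each to the right of the previous one, such that $|E_j|=j$ and the sum of that sequence over $E_j$ is at most $1$. Let $\alpha_n=1/j$, where $j$ is the least index with $n\le\max E_j$. This sequence is nonincreasing, satisfies (ii), and has $\sum_{E_j}\alpha_n=1$. By Proposition 3.3, (b) fails.

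Now assume (c) and let $(\alpha_n)$ be regular. For $t\ge1$ choose $L_t$ as in Lemma 4.1 with $\varepsilon=1/t$. Take it so large that every interval $[i,i+L_t)$ with $i\ge L_t$ contains an index with $r_n\ge1/L_t$. This is possible because $(r_n)$ is persistent.

Consider an interval $E$ of length $tL_t^2$ with $\min E\ge L_t$, and cut it into $tL_t$ intervals of length $L_t$. If one of them has property (b) of Lemma 4.1, let $m^E$ be the corresponding weight. Otherwise $\sum_E\beta_n\ge t$, and we let $m^E$ be a point mass at an index with $r_n\ge1/L_t$. In either case
$$\sum_{r_n>0}(m_n^E/r_n)^2\le L_t^2,\qquad\exp\Big(-\sum_E\beta_n\Big)|(1-z)\widehat{m^E}(z)|\le\frac2t.\tag{4.3}$$

Apply Lemma 3.1 with $g_t=t^2L_t^2$ and $N_t=L_t$, and cut $G_j$ into $t_j$ blocks of length $t_jL_{t_j}^2$. We have $h_jL_{t_j}^2\le\alpha_{n_j}|G_j|^2\to0$. So (4.3) gives (3.3) and (3.4), and Theorem 3.2 yields (a). □

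If the anchoring sequence may oscillate, relaxation becomes necessary and the Bohr sets drop out.

**Theorem 4.3.** *Let $(\beta_n)$ and $(r_n)$ satisfy* (1.2). *The parameters are convergent for every $(\alpha_n)$ satisfying* (ii) *if and only if both $(r_n)$ and $(\beta_n)$ are persistent.*

*Proof.* Persistence of $(r_n)$ is necessary by Theorem 4.2. Suppose $(\beta_n)$ is not persistent, and choose disjoint intervals $E_j$ with $|E_j|=2j$ and $\sum_{E_j}\beta_n\le1$. Let $\alpha_n=1/j$ for even $n\in E_j$, and $\alpha_n=0$ for all other $n$. Take $C=H=\mathbb R$, $S=-I$, $A=B=0$ and $u=1$, so that $\Omega=\{0\}$. If $x_n\to0$, then $f_n=(-1)^nx_n$ satisfies
$$f_{n+1}-f_n=\alpha_n(1-f_n)+o(1)\beta_n.$$
Summation over $E_j$ gives a contradiction.

Conversely, let both sequences be persistent. There are $L$ and $c>0$ such that every sufficiently late interval of length $L$ contains an index with $\beta_k\ge c$ and an index with $r_k\ge c$. With $D_n$ as in (3.2), put $R_n=\sum_{i=1}^{2L}D_{n-i}$.

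We claim that $\limsup\langle u,y_n\rangle\le0$ along any subsequence on which $R_n\to0$. Along it, $y_k-x_k\to0$ for $n-2L\le k<n$. Choose $k_1\in[n-2L,n-L)$ with $\beta_{k_1}\ge c$. Then $x_{k_1}-Sx_{k_1}\to0$. By induction over at most $2L$ steps, $x_k-x_{k_1}\to0$ for $k_1\le k\le n$. Choose also $k_2\in[n-L,n)$ with $r_{k_2}\ge c$. By (2.2), $x_{k_2}-T_bx_{k_2}\to0$. Hence $x_n-Sx_n\to0$ and $x_n-T_bx_n\to0$. By (2.2) again, $y_n-x_n\to0$. The claim follows from Lemma 2.2 and (3.1).

Fix $\varepsilon>0$. By the claim and the boundedness of $(y_n)$, there is $K$ with $2\langle u,y_n\rangle\le\varepsilon+KR_n$ for large $n$. Define
$$\tilde s_n=s_n+\frac1{4L}\sum_{i=1}^{2L}(2L+1-i)D_{n-i}.$$
Then $s_n\le\tilde s_n\le s_n+R_n/2$ and
$$\tilde s_{n+1}-\tilde s_n=s_{n+1}-s_n+\frac{D_n}2-\frac{R_n}{4L}.$$
So (3.2) gives
$$\tilde s_{n+1}\le(1-\lambda_n\alpha_n)\tilde s_n+\lambda_n\alpha_n\varepsilon+\Big(\alpha_n\big(K+\tfrac12\big)-\frac1{4L}\Big)R_n.$$
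The last term is eventually nonpositive. Lemma 2.3, applied to $(\tilde s_n-\varepsilon)_+$, yields $\limsup s_n\le\varepsilon$. □

**Remark 4.4.** Let $(\alpha_n)$ be regular and $(r_n)$ persistent. Since Bohr sets have bounded gaps, any one of the three conditions
$$r_{n+1}-r_n\to0,\qquad\inf r_n>0,\qquad\inf\beta_n>0$$
implies Theorem 4.2(c). All three are assumed in [12], and the last two in [13]. In particular, for regular $(\alpha_n)$ and arbitrary $r_n\in[a,b]$, the relaxation in (1.1) can be dropped together with (i).

**Remark 4.5.** Let $\beta_n\equiv0$. If $(r_n)$ is summable on one residue class, or on any Bohr set, then by Proposition 3.3 no $(\alpha_n)$ satisfying (ii) makes the parameters convergent.

Now let $\epsilon_n\in\{0,1\}$ be the parity of the binary digit sum of $n$, and take $r_n=b\epsilon_n$. On a dyadic interval $E$ of length $2^k$, the classical product formula gives
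$$\Big|\sum_{n\in E}(-1)^{\epsilon_n}z^n\Big|=\prod_{l=0}^{k-1}|1-z^{2^l}|.$$
This is $o(2^k)$ uniformly in $z$, because $\max_{\mathbb T}|1-\zeta||1-\zeta^2|<4$. For $\varphi$ as in Lemma 2.4, the mean of $\epsilon_n\varphi(n)$ over $E$ therefore tends to $1/2$ as $k\to\infty$, uniformly in $E$. Thus $\{n:\epsilon_n=1\}$ meets every Bohr set with bounded gaps. By Theorem 4.2, the parameters are convergent for every regular $(\alpha_n)$.

## 5. A prescribed anchoring sequence

Theorems 4.2 and 4.3 concern whole classes of anchoring sequences. For a single $(\alpha_n)$, Theorem 3.2 and Proposition 3.3 give only a sufficient condition and a necessary one. We show that, without relaxation, no Borel condition can close this gap. A comparable phenomenon for everywhere convergent Fourier series was found by Ajtai and Kechris [1].

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. The trees form a closed subset of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. We use the theorem that the set of trees without an infinite branch is not analytic [8, Section 27.A].

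**Theorem 5.1.** *Let $(\alpha_n)$ be regular and $\beta_n\equiv0$. The set of $(r_n)\in[0,b]^{\mathbb N}$ for which the parameters are convergent is not analytic in the product topology. In particular, it is not Borel. The same holds if only positive steps are allowed.*

*Proof.* Apply Lemma 3.1 with $g_t=t^2$, and cut $G_j$ into $t_j$ blocks of length $t_j$.

List the finite sequences $\omega$ so that each comes after its proper initial segments. We treat them in this order. When $\omega$ is reached, a nondegenerate closed real interval will have been assigned to it. The empty sequence receives $[0,1]$. Let $\theta_\omega$ be the midpoint of the assigned interval, and proceed as follows.

1. Choose an integer $\ell_\omega$, larger than all those chosen before, so that $U_\omega=[\theta_\omega-\ell_\omega^{-1/2},\theta_\omega+\ell_\omega^{-1/2}]$ lies in the assigned interval.
2. Choose a finite union $W_\omega$ of consecutive $G_j$, to the right of all those chosen before, such that its blocks have length at least $\ell_\omega$ and $\sum_{W_\omega}\alpha_n\ge1$.
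3. Let $U'_\omega=\{t\in U_\omega:|t-\theta_\omega|\le1/(8\max W_\omega)\}$. Assign pairwise disjoint nondegenerate closed subintervals of $U'_\omega$ to the immediate successors of $\omega$.

The intervals $U_\omega$ of incomparable sequences are disjoint. For a tree $\mathcal T$ define
$$r_n=\begin{cases}b2^{-n}&\text{if }n\in W_\omega\text{ for some }\omega\in\mathcal T\text{ and }\mathrm{dist}(n\theta_\omega,\mathbb Z)<1/4,\\ b&\text{otherwise.}\end{cases}$$
The map $\mathcal T\mapsto(r_n)$ is continuous, and continuous preimages of analytic sets are analytic. So it suffices to show that the parameters are convergent exactly when $\mathcal T$ has no infinite branch.

CASE 1. *$\mathcal T$ has an infinite branch.* Some $\theta$ lies in $U'_\omega$ for all $\omega$ on the branch. The set $\Gamma=\{n:\mathrm{dist}(n\theta,\mathbb Z)<1/8\}$ is a Bohr set. For $\omega$ on the branch and $n\in W_\omega\cap\Gamma$ we have $r_n=b2^{-n}$. Proposition 3.3(b), applied to these intervals $W_\omega$, shows that the parameters are not convergent.

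CASE 2. *$\mathcal T$ has no infinite branch.* On blocks outside $\bigcup_{\omega\in\mathcal T}W_\omega$ we use the uniform weight, which satisfies (3.4). If $\mathcal T$ is finite, only finitely many blocks remain.

Suppose $\mathcal T$ is infinite. For each real $t$, the set $\{\omega\in\mathcal T:t\in U_\omega\}$ is a chain, and hence is finite. Thus $\ell_\omega|\theta_\omega-t|\to\infty$ as $\omega$ runs through $\mathcal T$. For $z\in\mathbb T$ and an integer $k\ne0$, the function $t\mapsto1-ze^{2\pi ikt}$ has finitely many zeros in $[0,1]$, all simple. Consequently
$$\ell_\omega|1-ze^{2\pi ik\theta_\omega}|\to\infty\qquad(\omega\in\mathcal T).\tag{5.1}$$

Choose a smooth $1$-periodic function $g\ge0$ with mean $1$ that vanishes where $\mathrm{dist}(t,\mathbb Z)<1/4$. Its Fourier coefficients $\hat g(k)$ are absolutely summable. For a block $E\subseteq W_\omega$,
$$\frac1{|E|}\sum_{n\in E}g(n\theta_\omega)z^n=\sum_{k\in\mathbb Z}\hat g(k)\,\frac1{|E|}\sum_{n\in E}(ze^{2\pi ik\theta_\omega})^n.$$
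The inner means are bounded by $1$, and by (5.1) those with $k\ne0$ tend to zero. So the left side tends to $1$ if $z=1$, and to $0$ otherwise. For all but finitely many of these blocks we can therefore take $m^E_n$ proportional to $g(n\theta_\omega)$, and (3.4) holds.

All our weights are supported on $\{n:r_n=b\}$. Hence (3.3) follows from $h_j\to0$, and Theorem 3.2 shows that the parameters are convergent. □

Finally, for a prescribed anchoring sequence, Theorem 3.2 allows steps that are far from persistent.

**Corollary 5.2.** *Let $\alpha_n=1/(n+1)$ and $0<s<1/2$. Form a random set $F$ by including each $n\ge0$ independently with probability $p_n=(n+1)^{-s}$. Almost surely, the parameters are convergent for all $(\beta_n)$ and $(r_n)$ that satisfy* (1.2) *and $\inf_{n\in F}r_n>0$.*

*Proof.* Fix $s<\eta<\eta'<1/2$. For large $i$, cut $[2^i,2^{i+1})$ into intervals $G_j$ of length $2^{\lfloor\eta'i\rfloor}$, and cut these into blocks of length $2^{\lfloor\eta i\rfloor}$. The partition $(G_j)$ is adapted.

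For such a block $E$ put $\mu=\sum_Ep_n\ge2^{(\eta-s)i-2}$. Bernstein's inequality, applied to the real and imaginary parts, gives for large $i$ and fixed $z\in\mathbb T$
$$\mathbb P\Big(\Big|\sum_{n\in E}(1_F(n)-p_n)z^n\Big|>2\mu^{2/3}\Big)\le4\exp(-\mu^{1/3}/3).$$
The modulus of this sum is $|E|^2$-Lipschitz in $z$. Take a union bound over the blocks and over the roots of unity of order $4^i$. By the Borel–Cantelli lemma, almost surely the sum is $o(\mu)$, uniformly in $z$, as $E$ moves to infinity.

By Abel summation, $|\sum_Ep_nz^n|\le2/|1-z|$ for $z\ne1$. Hence the uniform weights on $E\cap F$ satisfy (3.4). They satisfy (3.3) whenever $\inf_Fr_n>0$. Apply Theorem 3.2. □
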